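# A Short Proof of the FedAQ Convergence Bound for Joint Uplink and Downlink Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) requires many exchanges between a server and its clients, and quantizing both directions lowers their cost. The FedAQ scheme of Qu, Song, and Tsui derives its quantization levels from a convergence bound for smooth non-convex losses. The original proof of that bound has four lemmas and imports its central estimate from earlier work. We give a self-contained proof from two short lemmas. It yields a slightly stronger result: the step size need only satisfy $L\eta\tau\le1$, the aggregation weights are arbitrary, and the downlink term gains a factor $L\eta\tau$. The proof also closes a gap, since the first lemma of the original argument can fail when the downlink is quantized.

## I. Introduction

### A. Background

In FL, clients train a shared model by running stochastic gradient descent (SGD) on their own data and sending the updates to a server [2]. Over a wireless network, both the uploads and the server's broadcast are expensive. Qu, Song, and Tsui [1] proposed FedAQ, which quantizes both adaptively. Their main result, [1, Theorem 1], bounds the average squared gradient norm in terms of the quantization errors.

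The two errors behave differently. The uplink error arises after local training, so it acts as mean-zero noise. The downlink error arises before local training, so the local gradients depend on it. The server then adds the updates to its *unquantized* model. A proof must account for this dependence.

### B. Related Works

Three lines of work bear on the proof: local SGD, uplink quantization, and imperfect downlinks.

*Local SGD:* The analyses in [3]–[6] follow the average of the client models, in the spirit of perturbed iterate analysis [7], and combine a descent inequality with a bound on client drift. We keep this outline. Our Lemma 2 is a variant of their drift estimates, in which a sum appearing on both sides of an inequality is absorbed; see, for example, [6]. With exact links, our bound takes the form obtained by Wang and Joshi [4].

*Uplink Quantization:* FedPAQ [8] treats local SGD with quantized uploads, and we handle the uplink error in the same standard way. The proof in [1] adapts the FedPAQ argument. It takes the main estimate of its Lemma 2 from [8, Sec. 8.3] and its Lemma 4 from [8, Sec. 8.5].

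*Imperfect Downlinks:* Philippenko and Dieuleveut [9] applied perturbed iterates to a server that keeps its uncompressed model, without local steps. Upadhyay and Hashemi [10] studied the update rule considered here under additive noise. They already obtained a downlink term that stays bounded as $\eta\to0$, for gradients measured at the server's model and with other constants. Qin et al. [11] analyzed a distorted broadcast through a descent lemma for a virtual server model and a drift lemma.

We also use a virtual server model. Our addition is to displace its starting point by a fraction of the downlink error. This gives the constants of [1] over the whole range of step sizes allowed there. We know of no earlier argument for that precise bound other than the one in [1].

### C. Contributions and Organization

This paper makes three contributions.

- **A short proof.** We prove [1, Theorem 1] with all its constants. The only tools are the quadratic upper bound for smooth functions, Cauchy–Schwarz, and the bias–variance identity.
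- **A stronger bound.** The same argument allows a weaker step-size condition and unequal weights, and it gives a smaller downlink term.
- **A repair.** We give a counterexample to [1, Lemma 1]. Our proof shows that the theorem nevertheless holds.

Section II sets up the model, and Section III states the bounds. Section IV covers quantization of a single link, Section V gives examples, and Section VI concludes. The proof is in the Appendix and does not use Sections IV and V.

**Notations.** Table I collects the main symbols.

*Table I: Key notations.*

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $m,\ K$ | Round index, number of rounds | $t,\ \tau$ | Local step, number of local steps |
| $i,\ n$ | Client index, number of clients | $p_i,\ P$ | Client weight, $P=\sum_i p_i^2$ |
| $\eta$ | Step size | $L$ | Smoothness constant |
| $d$ | Model dimension | $\sigma^2$ | Gradient noise bound |
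| $Q_1,\ Q_2$ | Uplink and downlink quantizers | $R,\ s$ | Range, number of bins |

## II. System Model

We use the system of [1], with every client taking part in every round.

### A. Federated Learning

The clients minimize $f=\sum_{i=1}^n p_if_i$ over $\mathbb R^d$, where $p_i>0$ and $\sum_i p_i=1$. The loss is bounded below by $f^*$, and the initial model $w_0$ is fixed. Client $i$ can compute a stochastic gradient $\tilde\nabla f_i$. A bar always denotes the weighted average over clients, $\bar a=\sum_i p_ia^i$.

### B. Quantization Model

The range of a vector is $R(w)=\max_j w(j)-\min_j w(j)$. The stochastic uniform quantizer cuts the interval between the extreme entries into $s$ equal bins. It rounds each entry at random to an endpoint of its bin, preserving the mean. The number $s$ may depend on the input and on the past. Our proof applies to any quantizer satisfying Assumption 1 below.

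### C. FL with Joint Uplink and Downlink Quantization

Round $m$ consists of a broadcast, local steps $t=0,\dots,\tau-1$, and an aggregation:

$$
w^i_{m,0}=Q_2(w_m),\qquad w^i_{m,t+1}=w^i_{m,t}-\eta\tilde\nabla f_i(w^i_{m,t}),\tag{1}
$$

$$
\Delta w_m^i=w^i_{m,\tau}-Q_2(w_m),\qquad w_{m+1}=w_m+\sum_i p_iQ_1(\Delta w_m^i).\tag{2}
$$

All clients receive the same vector $Q_2(w_m)$. The broadcast uses $s_m$ bins, and client $i$ uses $s_m^i$ bins. The mean squared errors on the two links are

$$
D_m=\mathbb E\|Q_2(w_m)-w_m\|^2,\qquad U_m^i=\mathbb E\|Q_1(\Delta w_m^i)-\Delta w_m^i\|^2 .
$$

## III. Theoretical Analysis

We first state the stronger bound and then deduce the FedAQ bound from it.

### A. Convergence Analysis

The assumptions are those of [1].

**Assumption 1** *(Unbiased quantizer).* Given its input $w$, a quantizer with $s$ bins satisfies $\mathbb E\,Q(w)=w$ and $\mathbb E\|Q(w)-w\|^2\le d\,R(w)^2/s^2$.

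**Assumption 2** *(Smoothness).* For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Assumption 3** *(Gradient noise).* At a query point $w$, every client's stochastic gradient satisfies $\mathbb E\,\tilde\nabla f_i(w)=\nabla f(w)$ and $\mathbb E\|\tilde\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.

Assumption 3 describes the identically distributed setting of [1] and [8]. As usual, each draw uses fresh randomness. That is, unbiasedness holds conditionally on the past, and simultaneous draws by different clients are conditionally independent.

**Theorem 1.** *Under Assumptions 1–3, if $0<L\eta\tau\le1$, then*

$$
\begin{aligned}
\frac1{K\tau}\sum_{m=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla f(\bar w_{m,t})\|^2
\le{}&\frac{L}{K\tau\eta}\sum_{m=0}^{K-1}\sum_{i=1}^n p_i^2U_m^i+\frac{2L^2}{K}\sum_{m=0}^{K-1}D_m\\
&+\frac{2(f(w_0)-f^*)}{K\tau\eta}+L\eta P\sigma^2+L^2\eta^2(\tau-1)\sigma^2 .
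\end{aligned}\tag{3}
$$

*Proof.* See the Appendix.

In order, the five terms account for the uplink, the downlink, the initial gap, the averaged gradient noise, and client drift.

### B. The FedAQ Bound

The appendix of [1] takes full participation, equal weights, and a step size satisfying

$$
1-L\eta-2\tau(\tau-1)L^2\eta^2\ge0.\tag{4}
$$

We state these hypotheses explicitly. Section V-A shows that equal weights and a step-size restriction are necessary. Since the ranges are random, we also write the expectations that [1] leaves implicit.

**Theorem 2** ([1, Theorem 1]). *Under Assumptions 1–3, if $p_i=1/n$ and (4) holds, then*

$$
\begin{aligned}
\frac1{K\tau}\sum_{m=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla f(\bar w_{m,t})\|^2
\le{}&\frac{Ld}{n^2K\tau\eta}\sum_{m=0}^{K-1}\sum_{i=1}^n\mathbb E\Big[\frac{R(\Delta w_m^i)^2}{(s_m^i)^2}\Big]
+\frac{2Ld}{K\tau\eta}\sum_{m=0}^{K-1}\mathbb E\Big[\frac{R(w_m)^2}{s_m^2}\Big]\\
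&+\frac{2(f(w_0)-f^*)}{K\tau\eta}+\frac{L\eta\sigma^2+L^2\eta^2(n+1)(\tau-1)\sigma^2}{n}.
\end{aligned}\tag{5}
$$

*Proof.* If $L\eta>1/\tau$, then $L\eta+2\tau(\tau-1)L^2\eta^2>(2\tau-1)/\tau\ge1$, contradicting (4). Hence $L\eta\tau\le1$ and Theorem 1 applies. In (3), bound $U_m^i$ and $D_m$ by Assumption 1, and use $P=1/n$, $L^2\le L/(\tau\eta)$, and $1\le(n+1)/n$. ∎

## IV. Special Cases Analysis

Two single-link results are stated in [1] with their derivations omitted. Both follow under the hypotheses of Theorem 2.

### A. Uplink-only Quantization

With an exact broadcast, $D_m=0$ in (3). The proof of Theorem 2 then gives (5) without its second term, which is [1, Theorem 2].

### B. Downlink-only Quantization

With exact uploads, $U_m^i=0$ in (3). We obtain (5) without its first term, which is [1, Theorem 3].

## V. Examples

### A. Tightness and the Hypotheses

Let $f(w)=\frac L2\|w\|^2$, $\tau=1$, and $\eta=1/L$, with gradient noise of variance exactly $\sigma^2$. By (1) and (2), $w_{m+1}$ is a sum of three orthogonal errors, coming from the downlink, the gradients, and the uplink. Hence

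$$
2L\,\mathbb Ef(w_{m+1})=L^2D_m+P\sigma^2+L^2\sum_ip_i^2U_m^i,\qquad
\mathbb E\|\nabla f(\bar w_{m,0})\|^2=2L\,\mathbb Ef(w_m)+L^2D_m .
$$

Summing over $m$ shows that (3) is an equality once $f^*$ is replaced by $\mathbb Ef(w_K)$.

Now take $d=1$, so that all ranges and quantization errors vanish. As $K\to\infty$, the left side of (5) tends to $P\sigma^2$ and the right side tends to $\sigma^2/n$. Unequal weights have $P>1/n$, so (5) requires equal weights.

For the same loss with $d=K=\tau=1$, $\sigma=0$, $w_0=1$, $f^*=0$, and arbitrary $\eta$, inequality (5) reads $L^2\le L/\eta$. A step-size restriction is therefore necessary.

### B. The First Lemma of the Original Proof

With full participation, [1, Lemma 1] asserts that

$$
\mathbb Ef(w_{m+1})\le\mathbb Ef(\bar w_{m,\tau})+\tfrac L2\,\mathbb E\|w_{m+1}-\bar w_{m,\tau}\|^2.\tag{6}
$$

Its proof treats $w_{m+1}-\bar w_{m,\tau}$ as having mean zero given $\bar w_{m,\tau}$. However, both vectors depend on the downlink error.

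For a counterexample, take $d=3$, $n=\tau=L=1$, $\sigma=0$, and $0<\eta\le1$. Let $f(w)=\phi(w(2))$, where

$$
\phi(x)=\begin{cases}-x^2/2,&|x|\le2,\\ (|x|-4)^2/2-4,&|x|>2.\end{cases}
$$

This loss is $1$-smooth and bounded below. Start from $w_0=(-1,0,1)$ and use the stochastic uniform quantizer with one bin, so that $Q_2(w_0)=(-1,\pm1,1)$. The update $(0,\pm\eta,0)$ is transmitted exactly. Thus

$$
\bar w_{0,1}=(-1,\pm(1+\eta),1),\qquad w_1=(-1,\pm\eta,1).
$$

Inequality (6) becomes $-\eta^2/2\le-\eta^2/2-\eta$, which is false.

## VI. Conclusion

The FedAQ convergence bound follows from one descent estimate and one drift estimate. Carrying out the descent along a displaced virtual server model handles the dependence between the downlink error and local training. The resulting bound implies all three convergence theorems of [1] and reduces their downlink term by the factor $L\eta\tau$.

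## Appendix

We may assume that all $D_m$ and $U_m^i$ are finite, since otherwise (3) is trivial. As $\nabla f$ is Lipschitz, all iterates and gradients are then square integrable, so every expectation below is finite.

Fix a round $m$. Write $w_t^i=w_{m,t}^i$ and $\lambda=L\eta\le1/\tau$. Define the gradients and errors

$$
g_t^i=\nabla f(w_t^i),\qquad b_t=\nabla f(\bar w_t),
$$

$$
e=Q_2(w_m)-w_m,\qquad \xi_t^i=\tilde\nabla f_i(w_t^i)-g_t^i,\qquad u^i=Q_1(\Delta w_m^i)-\Delta w_m^i .
$$

Equations (1) and (2) give

$$
\bar w_0=w_m+e,\qquad \bar w_{t+1}=\bar w_t-\eta(\bar g_t+\bar\xi_t),\qquad w_{m+1}=\bar w_\tau-e+\bar u.\tag{7}
$$

Independence across clients gives $\mathbb E\|\bar\xi_t\|^2\le P\sigma^2$ and $\mathbb E\|\bar u\|^2=\sum_ip_i^2U_m^i$. Sums over $t$ run from $0$ to $\tau-1$.

**Lemma 1** *(Descent).* Under the hypotheses of Theorem 1,

$$
\frac2\eta\,\mathbb E[f(w_{m+1})-f(w_m)]\le\sum_t\mathbb E\big[\|\bar g_t-b_t\|^2-\|b_t\|^2\big]+2\tau L^2D_m+\tau\lambda P\sigma^2+\frac L\eta\sum_ip_i^2U_m^i .
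$$

**Lemma 2** *(Drift).* Under the same hypotheses,

$$
\sum_t\mathbb E\|\bar g_t-b_t\|^2\le\lambda^2\tau(\tau-1)\sigma^2 .
$$

Insert Lemma 2 into Lemma 1 and sum over $m=0,\dots,K-1$. The left side telescopes and is at least $\frac2\eta(f^*-f(w_0))$. Rearranging and dividing by $K\tau$ gives (3), which proves Theorem 1. ∎

### A. Proof of Lemma 1

Integrating Assumption 2 along a segment gives

$$
f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac L2\|y\|^2.\tag{8}
$$

Define

$$
z_0=w_m+\lambda e,\quad v_0=\bar g_0+Le,\qquad\text{and}\qquad z_t=\bar w_t-e,\quad v_t=\bar g_t\quad(t\ge1).
$$

By (7), these points lead from $w_m$ to $w_{m+1}$:

$$
z_0=w_m+\lambda e,\qquad z_{t+1}=(z_t-\eta v_t)-\eta\bar\xi_t,\qquad w_{m+1}=z_\tau+\bar u .
$$

We apply (8) to each increment along this path.

*Noise increments.* Each of $\lambda e$, $-\eta\bar\xi_t$, and $\bar u$ has mean zero given the point to which it is added. The linear term in (8) therefore vanishes in expectation. Together, these increments raise $\frac2\eta\mathbb Ef$ by at most

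$$
\lambda L^2D_m+\tau\lambda P\sigma^2+\frac L\eta\sum_ip_i^2U_m^i.\tag{9}
$$

*Gradient increments.* Since $\|\nabla f(z_t)-b_t\|\le L\|z_t-\bar w_t\|$, inequality (8) gives

$$
\frac2\eta\big[f(z_t-\eta v_t)-f(z_t)\big]\le-2\langle b_t,v_t\rangle+2L\|z_t-\bar w_t\|\,\|v_t\|+\lambda\|v_t\|^2=-\|b_t\|^2+r_t,\tag{10}
$$

where

$$
r_t=\|v_t-b_t\|^2+2L\|z_t-\bar w_t\|\,\|v_t\|-(1-\lambda)\|v_t\|^2 .
$$

At $t=0$ all clients hold the same model, so $\bar g_0=b_0$. Also $\|z_0-\bar w_0\|=(1-\lambda)\|e\|$. Hence

$$
r_0=L^2\|e\|^2+(1-\lambda)\big(2L\|e\|\,\|v_0\|-\|v_0\|^2\big)\le(2-\lambda)L^2\|e\|^2 .
$$

A step with $t\ge1$ occurs only if $\tau\ge2$, and then $\lambda\le\frac12$. For such a step,

$$
r_t\le\|\bar g_t-b_t\|^2+2L\|e\|\,\|v_t\|-\tfrac12\|v_t\|^2\le\|\bar g_t-b_t\|^2+2L^2\|e\|^2 .
$$

Sum (10) over $t$, take expectations, and add (9). The coefficient of $L^2D_m$ is $\lambda+(2-\lambda)+2(\tau-1)=2\tau$, as claimed. ∎

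### B. Proof of Lemma 2

For random vectors $a^1,\dots,a^n$, let $V(a)=\sum_ip_i\,\mathbb E\|a^i-\bar a\|^2$. Expanding the square shows that, for any random vector $c$,

$$
\sum_ip_i\,\mathbb E\|a^i-c\|^2=\mathbb E\|\bar a-c\|^2+V(a).\tag{11}
$$

Put $S=\sum_tV(g_t)$, $G_t^i=\sum_{k<t}g_k^i$, and $M_t^i=\sum_{k<t}\xi_k^i$. Cauchy–Schwarz gives $V(G_t)\le tS$. Gradient errors at different steps are orthogonal, so (11) with $c=0$ gives $V(M_t)\le t\sigma^2$.

All clients start from the same point, so

$$
w_t^i-\bar w_t=-\eta(G_t^i-\bar G_t)-\eta(M_t^i-\bar M_t).
$$

By (11) with $c=b_t$, Assumption 2, and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,

$$
\mathbb E\|\bar g_t-b_t\|^2+V(g_t)=\sum_ip_i\,\mathbb E\|g_t^i-b_t\|^2\le L^2\sum_ip_i\,\mathbb E\|w_t^i-\bar w_t\|^2\le2\lambda^2t\,(S+\sigma^2).
$$

Summing over $t$ yields

$$
\sum_t\mathbb E\|\bar g_t-b_t\|^2+S\le\lambda^2\tau(\tau-1)(S+\sigma^2)\le S+\lambda^2\tau(\tau-1)\sigma^2,
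$$

where the last step uses $\lambda\tau\le1$. Subtracting $S$ proves the lemma. ∎
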